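# Data-independent stepsizes for distributed support-vector-machines over balanced directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time gradient tracking for distributed Support-Vector-Machines (SVM). The classifiers are mixed by one weight-balanced Laplacian $L$ and the gradient trackers by another, $K$, and both may switch. We ask which networks admit a stepsize that works for every data set. We prove that one exists if and only if the weights never switch and the product $KL$ is symmetric, and that every stepsize then works. In all other cases, two training points per agent suffice to destabilize the optimal classifier. Penalizing the bias of the classifier changes the answer. Under arbitrary switching among two or more connected undirected graphs with $K=L$, every stepsize above an explicit threshold then works for all data, while sufficiently small stepsizes do not.

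## I. Introduction

In distributed SVM (D-SVM), agents with private data train a common classifier by communicating with their neighbors. Doostmohammadian, Aghasi, Charalambous and Khan [1] proposed a continuous-time gradient tracking dynamics for this task. It uses two weight matrices, one for the classifiers and one for the trackers, on a weight-balanced digraph that may switch. The admissible stepsize in [1] depends on the curvature of the losses, which is determined by the private data and grows without bound as the smoothed hinge loss approaches the true one. It is therefore natural to ask whether the two weight matrices can be chosen so that the stepsize need not depend on the data.

Most guarantees bound the stepsize from above in terms of the Lipschitz constant $\beta$ of the gradients. For the dynamics of [1], Ref. [2] states a range of order $1/\beta$. Curvature bounds also enter the discrete-time theory [3], including the recent exact rates of [4], and the gain conditions for primal-dual dynamics on digraphs [5]–[7]. The tuning of the coupling gain is avoided in [8] by using a different algorithm. The closest result is due to Carnevale et al. [9, Theorem 3.1]. They show that gradient tracking needs no gain condition for smooth strongly convex costs when both weight matrices equal one fixed symmetric matrix. To our knowledge, no converse is known, nor an extension to one-way links or switching graphs.

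In this paper, we determine all networks for which a data-independent stepsize exists. Let $L$ and $K$ be the two Laplacians. The condition is that the pair $(K,L)$ is constant and $KL$ is symmetric (Theorem 1). Neither factor has to be symmetric, and symmetry of both is not enough. A digraph carries such weights exactly when its two-way links connect all agents (Corollary 1). Weights within distance $\eta$ of such a pair tolerate stepsizes of order $1/(\beta\eta^2)$ under arbitrary switching (Lemma 7), and the exponent of $\eta$ is optimal. Finally, we show that the rigidity comes from the unpenalized bias of the SVM. Once the bias is penalized, *large* stepsizes work for all data on all switching undirected networks with $K=L$, and on many directed ones (Theorem 2).

The necessity proof shows that suitable support vectors turn the bias into an almost undamped oscillator whose stiffness is governed by $KL$. Asymmetry then causes flutter, and switching causes parametric resonance. Both mechanisms are classical in mechanics [10], and the second has been observed in consensus [11] and primal-dual learning [12]. Destabilizing gradient nonlinearities for general discrete-time Lur'e systems are constructed in [13] by raising the dimension. Our examples are SVM losses with three features.

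Section II collects preliminaries and Section III states the problem. Section IV constructs the unstable instances, and Section V proves convergence and the main theorems. Section VI gives examples and Section VII concludes.

## II. Preliminaries on Laplacians and Matrix Perturbation

A digraph on $n\ge2$ nodes with weights $W=\{w_{ij}\}\ge0$ has Laplacian $L=\operatorname{diag}(W\mathbf 1)-W$, the negative of the matrix used in [1]. If the digraph is strongly connected and weight-balanced, then $L\mathbf 1=L^\top\mathbf 1=0$ and
$$x^\top Lx=\tfrac12\sum_{i,j}w_{ij}(x_i-x_j)^2>0\qquad\text{for }0\ne x\in\mathbf 1^\perp .$$
A *weight pair* $(K,L)$ consists of two such Laplacians, built from weights $A=\{a_{ij}\}$ and $W$, respectively. We write $P=KL$. Convex combinations of weight pairs are weight pairs.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $\tilde x=\Pi x$. An $n\times n$ matrix acts on stacked vectors one coordinate at a time. Norms are Euclidean or spectral, and $D_u=\operatorname{diag}(u)$.

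**Lemma 1.** *$P$ is invertible on $\mathbf 1^\perp$. If it is symmetric, it is positive definite there.*

*Proof.* Suppose $Px=-cx$ with $c\ge0$ and $0\neq x\in\mathbf 1^\perp$. Then $0<(Lx)^\top K(Lx)=-c\,x^\top Lx\le0$, a contradiction. ∎

The next lemma is standard perturbation theory [14, Ch. II].

**Lemma 2.** *Fix $\tau>0$ and let $\epsilon\downarrow0$.*

*(a) If $M_\epsilon=M+\epsilon Y+O(\epsilon^2)$ and $M^k\to E$ as $k\to\infty$, then $M_\epsilon^{\lfloor\tau/\epsilon\rfloor}\to e^{\tau EYE}E$.*

*(b) If $e^{tX}\to E$ as $t\to\infty$, then $e^{\tau(X/\epsilon+Y)}\to e^{\tau EYE}E$.*

*Proof.* In (a), let $E_\epsilon=E+O(\epsilon)$ be the spectral projection of $M_\epsilon$ for its eigenvalues near $1$. Since $(M-I)E=E(M-I)=0$,
$$(M_\epsilon-I)E_\epsilon=E_\epsilon(M_\epsilon-I)E_\epsilon=\epsilon EYE+O(\epsilon^2).$$
The powers of $M_\epsilon(I-E_\epsilon)$ decay geometrically, uniformly in small $\epsilon$. This gives (a). The same argument, applied to the eigenvalues of $X+\epsilon Y$ near $0$, gives (b). ∎

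## III. Problem Statement

Agent $i$ holds feature vectors $\chi^i_j$ with labels $l^i_j=\pm1$. Its cost, as in [1], is
$$f_i(\omega,\nu)=\|\omega\|^2+C\sum_j\psi\big(1-l^i_j(\omega^\top\chi^i_j+\nu)\big),\qquad \psi(t)=\tfrac1\mu\log(1+e^{\mu t}).$$
We call this the *free-bias* model. The *penalized-bias* model adds $\nu^2$ to each $f_i$. An *instance* consists of $C,\mu>0$ and a finite data set, of any dimension, in which both labels occur. The gradients are then Lipschitz, and $\sum_if_i$ has a unique minimizer $x^*$.

With $x_i=(\omega_i,\nu_i)$ and $F(x)=\sum_if_i(x_i)$, the dynamics of [1] is
$$\dot x=-Lx-\alpha y,\qquad \dot y=-Ky+\tfrac{d}{dt}\nabla F(x).\tag{1}$$
The pair $(K,L)$ follows a *switching signal* with values in a nonempty compact set $\mathcal F$ of weight pairs. Such a signal is piecewise constant, with finitely many jumps in bounded time.

The quantity $\sum_i(y_i-\nabla f_i(x_i))$ is conserved, so it must vanish initially if the solution is to reach $(\mathbf 1\otimes x^*,0)$. We call such initial states *admissible*. The choice $y(0)=0$ made in [1] is admissible only when the initial gradients sum to zero.

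**Definition.** A stepsize $\alpha>0$ is *universal* for $\mathcal F$ if (1) converges to $(\mathbf 1\otimes x^*,0)$ for every instance, every switching signal and every admissible initial state.

For the analysis, translate $x^*$ to the origin and put
$$\Phi(x)=\alpha\big(F(x)-F(0)-\nabla F(0)^\top x\big),\qquad g=\nabla\Phi(x),\qquad z=\alpha y-g .$$
Admissibility becomes $\sum_iz_i=0$, and (1) becomes
$$\dot x=-Lx-z-g,\qquad \dot z=-K(z+g)=K\dot x+Px.\tag{2}$$

## IV. The Sharp-Hinge Limit: Dynamics and Auxiliary Results

Let $u,v\in\mathbb R^n$ with all $v_i\ne0$, and let $\sigma=\sqrt{2/C}$. Give agent $i$ the two points
$$(-1/v_i,\;u_i/v_i,\;\pm\sigma)\quad\text{with labels }\pm1.\tag{3}$$
This data set is linearly separable. Write $\omega_i=(a_i,b_i,c_i)$ and $t_i=(-a_i+u_ib_i+v_i\nu_i)/v_i$. The loss of agent $i$ is
$$C\psi(1-\sigma c_i-t_i)+C\psi(1-\sigma c_i+t_i).$$
We have $\psi'(0)=1/2$ and $\psi''(0)=\mu/4$. Hence, in both models, every $f_i$ is minimized at $(0,0,1/\sigma,0)$, and the Hessian form of the loss there is $\frac{C\mu}2(\sigma^2c_i^2+t_i^2)$.

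The coordinate $c$ decouples in the linearization of (2), and we drop it. For $x=(a,b,\nu)\in\mathbb R^{3n}$, the linearization has $g=(\Gamma+hQ)x$, where $Q$ is symmetric and
$$x^\top Qx=\sum_it_i^2,\qquad h=\tfrac12\alpha C\mu,\qquad \Gamma=\operatorname{diag}(\gamma I,\gamma I,\gamma'I).$$
Here $\gamma=2\alpha$, while $\gamma'=0$ for a free bias and $\gamma'=\gamma$ for a penalized one.

The kernel of $Q$ is the range of $B:(b,\nu)\mapsto(D_ub+D_v\nu,\,b,\,\nu)$. For $q=(b,\nu)$ and $p=(p_b,p_\nu)$, define the *reduced system*
$$B^\top\big(B\dot q+(L+\Gamma)Bq\big)=-p,\qquad \dot p=B^\top(KB\dot q+PBq).\tag{4}$$
With $a=D_ub+D_v\nu$, $r=\dot a+(L+\gamma)a$ and $\rho=K\dot a+Pa$, it reads
$$\dot b+(L+\gamma)b+D_ur=-p_b,\qquad \dot p_b=K\dot b+Pb+D_u\rho,\tag{5}$$
$$\dot\nu+(L+\gamma')\nu+D_vr=-p_\nu,\qquad \dot p_\nu=K\dot\nu+P\nu+D_v\rho.\tag{6}$$
This system is defined for all $u,v$. We call a periodic linear system *unstable* if its one-period transition matrix (monodromy) has an eigenvalue of modulus greater than one. Constant signals count as periodic.

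**Lemma 3.** *Suppose (4) is unstable for some $u,v$ and some periodic, piecewise continuous signal with values in $\operatorname{conv}\mathcal F$. Then there is a data set (3) with the following property. For every sufficiently large $\mu$, some periodic switching signal in $\mathcal F$ makes (1) fail to converge to the optimum from almost every admissible initial state.*

*Proof.* Instability is an open condition. We may therefore assume that all $v_i\ne0$ and that the signal is piecewise constant. On each piece, the linearization of (2) has matrix $hX+Y$, where
$$X(x,z)=(-Qx,\,-KQx),\qquad Y(x,z)=\big(-(L+\Gamma)x-z,\;-K(z+\Gamma x)\big).$$
Let $\Pi_Q$ be the orthogonal projection onto $\ker Q$. The flow of $X$ conserves $z-Kx$, so $e^{tX}\to E$ with
$$E(x,z)=\big(\Pi_Qx,\;z-K(x-\Pi_Qx)\big).$$
The range $\ker Q\times\mathbb R^{3n}$ of $E$ is the same on all pieces. By Lemma 2(b), the monodromy converges as $h\to\infty$. On this range, the limit is the monodromy of the vector field $EY$, that is, of
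$$\dot x=-\Pi_Q\big((L+\Gamma)x+z\big),\qquad \dot z=K\dot x+Px .$$
The surjection $(Bq,z)\mapsto(q,B^\top z)$ carries this system to (4). Hence the linearization is unstable for all large $h$.

Fix such an $h$. The matrix $hX+Y$ is affine in $(K,L)$. By the Lie product formula, each convex combination can be replaced by fast switching within $\mathcal F$ without losing instability. An unstable eigenvector satisfies $\sum_iz_i=0$, because this sum is conserved.

The period map of (2) is thus a smooth diffeomorphism of the admissible space whose derivative at $0$ has an eigenvalue outside the unit circle. By the center-stable manifold theorem [15, Theorem III.7], all orbits that stay near $0$ lie in a $C^1$ disc of positive codimension. Every orbit that converges to $0$ starts in one of countably many preimages of this disc, and these form a null set (as in [16]). ∎

We now destabilize (4) in three situations.

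**Lemma 4.** *Let $(K,L)$ be constant and $\gamma>0$. System (4) is unstable for some $u,v$ in each of the following cases:*

*(a) $\gamma'=0$ and $P\ne P^\top$;*

*(b) $\gamma'=\gamma$ and $P+P^\top$ has a negative eigenvalue.*

*Proof.* Put $Z_\gamma(s)=(s+K)(s+L)+\gamma s$. Eliminating $p$ shows that $s$ is an eigenvalue of (4) whenever
$$B^\top\operatorname{diag}\big(Z_\gamma(s),Z_\gamma(s),Z_{\gamma'}(s)\big)B\tag{7}$$
is singular. The matrix $Z_\gamma(s)$ preserves $\mathbf 1^\perp$, and $Z_\gamma(s)\mathbf 1=(s^2+\gamma s)\mathbf 1$.

(a) Take a plane on which the skew part of $P$ is a nonzero form. Choose a basis $u,v$ of it that diagonalizes the symmetric part. Then $u^\top Pv=-v^\top Pu\ne0$.

Use the data $(\epsilon u,\epsilon^2v)$ and put $s=\epsilon^2\zeta$. Apply to (7) the congruence given by
$$b=\epsilon^{-1}\bar b\mathbf 1+\tilde b,\qquad \nu=\epsilon^{-2}\bar\nu\mathbf 1+\tilde\nu .$$
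Then $a=\bar bu+\bar\nu v+O(\epsilon)$. As $\epsilon\to0$, locally uniformly in $\zeta$, the transformed matrix tends to the direct sum of two copies of $P|_{\mathbf 1^\perp}$ and
$$\begin{pmatrix}n\gamma\zeta+u^\top Pu&u^\top Pv\\ v^\top Pu&n\zeta^2+v^\top Pv\end{pmatrix}.$$
The determinant of this block is a real cubic $\sum_k c_k\zeta^k$ with
$$c_1c_2-c_0c_3=-n^2\gamma(u^\top Pv)^2<0.$$
In terms of the roots, $c_1c_2-c_0c_3=-c_3^2\prod_{j<k}(\zeta_j+\zeta_k)$, which is nonnegative if all roots lie in the closed left half-plane. So some root has positive real part. By Lemma 1 and Hurwitz's theorem, such a root persists for small $\epsilon$.

(b) Choose $v$ with $v^\top Pv<0$ and use the data $(0,\epsilon v)$, so that $b$ decouples. Put $s=\epsilon^2\zeta$ and $\nu=\epsilon^{-1}\bar\nu\mathbf 1+\tilde\nu$. The same computation gives the factor $n\gamma\zeta+v^\top Pv$, whose root is positive. ∎

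For switching networks we attach a number to each periodic signal. Fix $u,v$, and regard (5) with $a=D_ub+v$ as a forced system for $(b,p_b)$. Call a $T$-periodic signal *regular* if the homogeneous part of this system is exponentially stable. Its *stiffness* is
$$\kappa=\tfrac1n\big\langle v^\top(K\dot a+Pa)\big\rangle ,$$
where $a$ is the periodic solution and $\langle\cdot\rangle$ is the mean over a period. When $u=0$, we discard the decoupled system (5), set $a=v$, and call every periodic signal regular.

**Lemma 5.** *Let $\gamma\ge0$ and $\gamma'=0$. Suppose two regular signals have distinct positive stiffnesses $\kappa_1,\kappa_2$. Then, for small $\epsilon$, system (4) with data $(u,\epsilon v)$ is unstable under a signal that follows them alternately, each for a time of order $1/\epsilon$.*

*Proof.* Write $\nu=\epsilon^{-1}\bar\nu\mathbf 1+\tilde\nu$ and $p_\nu=\bar p\mathbf 1+\tilde p$. Then $a=D_ub+\bar\nu v+\epsilon D_v\tilde\nu$, and (6) becomes
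$$\dot{\bar\nu}=-\epsilon\bar p-\epsilon^2v^\top r/n,\qquad \dot{\bar p}=\epsilon\,v^\top\rho/n,\tag{8}$$
$$\dot{\tilde\nu}=-L\tilde\nu-\tilde p-\epsilon\Pi D_vr,\qquad \dot{\tilde p}=K\dot{\tilde\nu}+P\tilde\nu+\epsilon\Pi D_v\rho .$$
Since $I+D_u^2$ is invertible, these equations and (5) can be solved for the derivatives, with coefficients analytic in $\epsilon$ near $0$.

At $\epsilon=0$, the pair $(\bar\nu,\bar p)$ is constant. Also $\dot{\tilde p}=-K\tilde p$, so $(\tilde\nu,\tilde p)$ decays exponentially. The pair $(b,p_b)$ approaches $\bar\nu$ times the periodic solution.

Let $M+\epsilon Y+O(\epsilon^2)$ be the monodromy for signal $j$, of period $T_j$. By the preceding paragraph, $M^k\to J_j\Lambda$, where $\Lambda$ extracts $(\bar\nu,\bar p)$ and $\Lambda J_j=I_2$. Integrating (8) over one period gives
$$\Lambda YJ_j=T_jS_j,\qquad S_j=\begin{pmatrix}0&-1\\ \kappa_j&0\end{pmatrix}.$$
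Run signal $j$ for $\lfloor\tau_j/(\epsilon T_j)\rfloor$ periods, with $\tau_j=\pi/(2\sqrt{\kappa_j})$. By Lemma 2(a), the transition matrix tends to
$$J_je^{\tau_jS_j}\Lambda=J_jS_j\Lambda/\sqrt{\kappa_j}.$$
The product of the two limits has the same nonzero eigenvalues as
$$S_2S_1/\sqrt{\kappa_1\kappa_2}=-\operatorname{diag}\big(\sqrt{\kappa_1/\kappa_2},\,\sqrt{\kappa_2/\kappa_1}\big).$$
One of them has modulus greater than one. ∎

It remains to treat weights that change while their product stays fixed. All constant signals then have the same stiffness, but an oscillating signal shifts it.

**Lemma 6.** *Let $\gamma>0$. Suppose $(K_0+\theta K_1,\,L_0+\theta L_1)$, $|\theta|\le1$, are weight pairs with the same symmetric product $P$, and $(K_1,L_1)\neq0$. Then, for some $u,v$, two regular signals on this segment have distinct positive stiffnesses.*

*Proof.* *Step 1: expansion of the stiffness.* Let $u$ be nonconstant. Put
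$$G=\begin{pmatrix}D_u\\ I\end{pmatrix},\qquad \hat v=\begin{pmatrix}v\\0\end{pmatrix},\qquad \omega=\begin{pmatrix}a\\ b\end{pmatrix}=Gb+\hat v .$$
The forced system is
$$G^\top\big(\dot\omega+(L+\gamma)\omega\big)=-p_b,\qquad \dot p_b=G^\top(K\dot\omega+P\omega).\tag{9}$$
By Lemma 1, $G^\top PG=P+D_uPD_u\succ0$. For $\theta=0$, the homogeneous part of (9) is equivalent to
$$G^\top G\,\ddot b+G^\top(K_0+L_0+\gamma)G\,\dot b+G^\top PG\,b=0 .$$
The mass matrix, the stiffness matrix and the symmetric part of the damping are positive definite. LaSalle's principle applied to the energy gives exponential stability. Hence $\theta=\delta\cos\Omega t$ is regular for fixed $\Omega>0$ and small $\delta$, and the periodic solution is smooth in $\delta$. At $\delta=0$ it equals
$$\omega_0=\hat v-G(G^\top PG)^{-1}G^\top P\hat v,\qquad\text{with }G^\top P\omega_0=0 .$$

Both $\hat v-\omega_0$ and $\omega-\omega_0$ lie in the range of $G$. Using $\langle\dot p_b\rangle=0$, $\langle\dot\omega\rangle=0$ and $P=P^\top$, we get
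$$n\kappa=\big\langle\omega_0^\top(K\dot\omega+P\omega)\big\rangle=\omega_0^\top P\omega_0+\big\langle\theta\,\omega_0^\top K_1\dot\omega\big\rangle .$$
Let $H(s)=G\big(G^\top Z_\gamma(s)G\big)^{-1}G^\top$, with $Z_\gamma$ formed from $(K_0,L_0)$. Eliminating $p_b$ from (9) and expanding in $\delta$ gives
$$\omega=\omega_0-\delta\operatorname{Re}\big[\mathrm i\Omega e^{\mathrm i\Omega t}H(\mathrm i\Omega)\big]L_1\omega_0+O(\delta^2)$$
in the $C^1$ norm. Therefore
$$n\kappa=\omega_0^\top P\omega_0+\tfrac12\delta^2\Omega^2\,\omega_0^\top K_1\operatorname{Re}H(\mathrm i\Omega)\,L_1\omega_0+O(\delta^3).$$

Suppose $\Theta:=\omega_0^\top K_1H(0)L_1\omega_0\ne0$. Then $L_1\omega_0\neq0$, so $\omega_0^\top P\omega_0>0$. Choosing $\Omega$ small and then $\delta$ small gives a positive stiffness different from the one at $\delta=0$. It remains to achieve $\Theta\neq0$.

*Step 2: choice of $u,v$.* Constancy of the product gives
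$$K_1L_0+K_0L_1=0,\qquad K_1L_1=0 .$$
The first identity shows that $K_1$ and $L_1$ are both nonzero. The second then shows that both are singular on $\mathbf 1^\perp$. Thus neither $P^{-1}L_1$ nor $P^{-1}K_1^\top$ is scalar on $\mathbf 1^\perp$.

Choose $0\neq v\in\mathbf 1^\perp$ outside their finitely many eigenspaces. Neither $L_1v$ nor $K_1^\top v$ is then a multiple of $Pv$. So some $u\in\mathbf 1^\perp$ satisfies
$$u^\top Pv=0,\qquad u^\top L_1v\ne0,\qquad v^\top K_1u\ne0 .$$

Compute $\Theta$ for the data $(\epsilon u,v)$ in the coordinates $b=\epsilon^{-1}\bar b\mathbf 1+\tilde b$. The matrices $P,K_1,L_1$ annihilate $\mathbf 1$ on both sides. We may therefore replace $G$ by
$$G_\epsilon(\bar b,\tilde b)=(\bar bu+\epsilon D_u\tilde b,\ \tilde b).$$
At $\epsilon=0$, the matrix $G_0^\top PG_0=\operatorname{diag}(u^\top Pu,\,P|_{\mathbf 1^\perp})$ is invertible, and $G_0^\top P\hat v=0$. Hence, as $\epsilon\to0$,
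$$\Theta\to\frac{(v^\top K_1u)(u^\top L_1v)}{u^\top Pu}\ne0 .\qquad∎$$

## V. Proof of Convergence and Main Results

We begin with a convergence result that tolerates errors in the weights. The function $V_0$ below is the usual primal-dual energy; the primal-dual reading of gradient tracking goes back to [3].

**Lemma 7.** *Let $(K_0,L_0)$ be a weight pair with symmetric product $P_0$. Suppose that $K_0$, $L_0$ and all Laplacians in $\mathcal F$ have norm at most $d$ and quadratic form at least $\lambda\|x\|^2$ on $\mathbf 1^\perp$, with $\lambda>0$. Suppose also that $\|K-K_0\|,\|L-L_0\|\le\eta$ on $\mathcal F$. Let the $f_i$ be convex with $\beta$-Lipschitz gradients, and let their sum have a unique minimizer. If*
$$4\lambda^2\eta+\alpha\beta\eta^2<\frac{\lambda^5}{4d^2},\tag{10}$$
*then (1) converges to the optimum for all switching signals and admissible initial states.*

*Proof.* Put $\xi=z-K_0x\in\mathbf 1^\perp$ and $r=\|\dot x\|+2d\|\tilde x\|$. By (2),
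$$\dot x=-(K_0+L)x-\xi-g,\qquad \dot\xi=(K-K_0)\dot x+Px .$$
Hence $\|\dot\xi-P_0x\|\le\eta r$ and $\|\xi\|\le\|g\|+r$. On $\mathbf 1^\perp$ we have $P_0\succ0$ and $\|P_0^{-1}\|\le\lambda^{-2}$. Define
$$V_0=\tfrac12\|x\|^2+\tfrac12\xi^\top P_0^{-1}\xi,\qquad V_1=\Phi(x)+\xi^\top x,\qquad V=V_0+\tfrac{\lambda}{6d^2}V_1 .$$
Since $\Phi\ge0$ and $|\xi^\top x|\le dV_0$, we have $V\ge\frac56V_0$.

Cocoercivity gives $x^\top g\ge\|g\|^2/(\alpha\beta)$, and (10) implies $\eta\le d$. Therefore
$$\dot V_0\le-2\lambda\|\tilde x\|^2-\frac{\|g\|^2}{\alpha\beta}+\frac{\eta}{\lambda^2}\,r(r+\|g\|),$$
$$\dot V_1=(g+\xi)^\top\dot x+x^\top\dot\xi\le-\|\dot x\|^2+3d\|\dot x\|\|\tilde x\|+d^2\|\tilde x\|^2\le-\tfrac12\|\dot x\|^2+6d^2\|\tilde x\|^2 .$$
By Cauchy–Schwarz, $\frac{\lambda}{12d^2}\|\dot x\|^2+\lambda\|\tilde x\|^2\ge\frac{\lambda}{16d^2}r^2$. Thus
$$\dot V\le-\Big(\frac{\lambda}{16d^2}-\frac\eta{\lambda^2}\Big)r^2+\frac{\eta}{\lambda^2}r\|g\|-\frac{\|g\|^2}{\alpha\beta}.$$
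This form is negative definite in $(r,\|g\|)$ by (10).

So the solution is bounded, and $\tilde x,g,\xi$ are square integrable and Lipschitz in time. They therefore tend to zero. Every limit point of $x$ is a consensus with zero gradient sum, and so is the minimizer. Finally, $\alpha y=\xi+K_0x+g\to0$. ∎

**Theorem 1.** *In the free-bias model, the following are equivalent.*

*(i) Some stepsize is universal for $\mathcal F$.*

*(ii) Every stepsize is universal for $\mathcal F$.*

*(iii) $\mathcal F$ consists of a single pair $(K,L)$, and $KL$ is symmetric.*

*If (iii) fails, then for all $\alpha,C>0$ the failure described in Lemma 3 occurs on a linearly separable data set with two points of $\mathbb R^3$ per agent.*

*Proof.* Lemma 7 with $\eta=0$ gives (iii)⇒(ii), and (ii)⇒(i) is trivial. Suppose (iii) fails, and fix $\alpha$. There are three cases.

1. Some pair in $\operatorname{conv}\mathcal F$ has a nonsymmetric product. Apply Lemma 4(a).
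2. All products on $\operatorname{conv}\mathcal F$ are symmetric, and two of them, $P_1$ and $P_2$, differ. Take $u=0$ and $v\in\mathbf 1^\perp$ with $v^\top P_1v\ne v^\top P_2v$. The two constant signals have stiffnesses $v^\top P_jv/n$, which are positive by Lemma 1. Apply Lemma 5.
3. The product is symmetric and constant on $\operatorname{conv}\mathcal F$. Then $\mathcal F$ contains two distinct pairs. Apply Lemma 6 to the segment between them, and then Lemma 5.

In each case (4) is unstable, and Lemma 3 completes the proof. ∎

**Remark 1.** For two distinct undirected graphs with $K=L$, the argument of case 2 applies directly, and the destabilizing signal is arbitrarily slow. No data-independent dwell time can therefore restore convergence, although each frozen system converges globally. In particular, stability of the frozen systems, which is what [1] examines, does not by itself imply convergence.

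**Remark 2.** The instability is also visible from the standard initialization $y(0)=\nabla F(x(0))$, which for the data (3) is $z(0)=0$. Let $(\phi_x,\phi_z)$ be the adjoint Floquet solution for an unstable eigenvalue. If $\phi_x\equiv0$, then $\Gamma+hQ\succ0$ forces $K^\top\phi_z=0$, so $\phi_z$ is constant, which is impossible. Starting the signal at a phase where $\phi_x\ne0$, some standard initial states arbitrarily close to the optimum lie off the center-stable disc. They leave a fixed neighborhood of the optimum.

**Corollary 1.** *(a) If $K=L$, then $KL$ is symmetric if and only if $L$ is.*

*(b) If $K$ and $L$ are symmetric, then $KL$ is symmetric if and only if they commute.*

*(c) A digraph carries a weight pair with symmetric product, with zero weights allowed, if and only if its two-way links form a connected spanning subgraph.*

*Proof.* (a) Split $L=S+N$ into its symmetric and skew parts. The skew part of $L^2$ is $SN+NS$. Since $S\succ0$ on $\mathbf 1^\perp$, it vanishes only if $N=0$. Part (b) is immediate.

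(c) If the two-way links connect all nodes, put equal symmetric weights on them. Conversely, let $P$ be symmetric, and let $U$ be a nonempty proper set of nodes. By Lemma 1,
$$0<\mathbf 1_U^\top P\mathbf 1_U=-\sum_{i\in U,\,j\notin U}P_{ij}.$$
So $P_{ij}=P_{ji}<0$ for some $i\in U$ and $j\notin U$. For $i\neq j$,
$$P_{ij}=\sum_{k\neq i,j}a_{ik}w_{kj}-K_{ii}w_{ij}-a_{ij}L_{jj},$$
which is nonnegative unless the link from $j$ to $i$ is present. Hence every cut contains a two-way link. ∎

We next show that the rigidity in Theorem 1 disappears when the bias is penalized. The proof uses the convex conjugate of the cost, in the spirit of the Lyapunov function of [17].

**Theorem 2.** *Consider the penalized-bias model.*

*(a) Suppose a matrix $R$ with $R\mathbf 1=R^\top\mathbf 1=0$ satisfies*
$$\|(L+K^\top-R)x\|^2<4\,x^\top KLx\qquad\text{for all }(K,L)\in\mathcal F,\ 0\ne x\in\mathbf 1^\perp.\tag{11}$$
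*Then all sufficiently large stepsizes are universal.*

*(b) For a single pair, all sufficiently large stepsizes are universal if $P+P^\top\succ0$ on $\mathbf 1^\perp$. None is universal if $P+P^\top$ has a negative eigenvalue.*

*(c) If $K=L^\top$ throughout $\mathcal F$, every $\alpha>\max_{\mathcal F}\|L\|$ is universal. If moreover $L^\top L$ is not constant on $\mathcal F$, no sufficiently small stepsize is universal.*

*Proof.* (a) The function $\Phi$ is $\gamma$-strongly convex with $\gamma=2\alpha$. Let $\Phi^*$ be its conjugate, and put
$$S=\tfrac12(R+R^\top),\qquad N=\tfrac14(R^\top-R),\qquad \xi=z-Nx,\qquad x^\circ=\nabla\Phi^*(-\xi).$$
Then
$$g+\xi=-\dot x-(L+N)x,\qquad \dot\xi=(K-N)\dot x+Px,\qquad \|x-x^\circ\|\le\|g+\xi\|/\gamma .$$
Define
$$V=\big[\Phi(x)+\xi^\top x+\Phi^*(-\xi)\big]+\Phi^*(-\xi)+\tfrac12x^\top Sx .$$
By strong convexity, the bracket is at least $\frac\gamma2\|x-x^\circ\|^2$, and $\Phi^*(-\xi)\ge\frac\gamma2\|x^\circ\|^2$. If $\gamma>2\|S\|$ or $S\succeq0$, it follows that $V\ge0$. A bound on $V$ then bounds $x$, $x^\circ$ and $\xi=-\nabla\Phi(x^\circ)$.

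Differentiating and using $S-N+N^\top=R$,
$$\begin{aligned}\dot V&=(g+\xi)^\top\dot x-x^\top\dot\xi+x^\top S\dot x+2(x-x^\circ)^\top\dot\xi\\ &\le-\big[\|\dot x\|^2+\dot x^\top(L+K^\top-R)x+x^\top Px\big]+\tfrac1\alpha\|g+\xi\|\,\|\dot\xi\| .\end{aligned}\tag{12}$$
By (11) and compactness, the bracket in (12) is at least $c_1(\|\dot x\|^2+\|\tilde x\|^2)$. The last term is at most $(c_2/\alpha)(\|\dot x\|^2+\|\tilde x\|^2)$. The constants $c_1,c_2>0$ depend only on $\mathcal F$ and $R$.

For $\alpha>\max\{c_2/c_1,\|S\|\}$, the solution is therefore bounded. As in Lemma 7, $\tilde x\to0$ and $g+\xi\to0$. Hence $y\to0$ and $\sum_ig_i\to0$, so $x$ converges to the minimizer.

(b) For the first claim, take $R=L+K^\top$ in (a). The second follows from Lemmas 4(b) and 3.

(c) Take $R=t\Pi$ with $t>0$, so that $N=0$ and $S\succeq0$. Put $\hat y=\alpha y=g+z$ and $d=\max_{\mathcal F}\|L\|$. Let $\lambda>0$ satisfy $x^\top Lx\ge\lambda\|\tilde x\|^2$ on $\mathcal F$. Since $\dot x=-Lx-\hat y$ and $\dot\xi=-K\hat y$, (12) gives
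$$\dot V\le-(1-d/\alpha)\|\hat y\|^2+t\|\hat y\|\|\tilde x\|-t\lambda\|\tilde x\|^2 .$$
This form is negative definite for $0<t<4\lambda(1-d/\alpha)$, and convergence follows as in (a).

If the products differ, Lemma 5 with $u=0$ makes (4) unstable at $\Gamma=0$. For the same data and signal, instability persists for $\Gamma=2\alpha I$ with $\alpha$ small. Lemma 3 then applies. ∎

**Remark 3.** The row sums of the weights in [1] are below one, so $\|L\|<2$. With a penalized bias and $K=L$, every $\alpha\ge2$ is thus universal under arbitrary switching within any compact family of connected undirected graphs with this normalization.

## VI. Examples

*A one-way link.* Consider
$$K=\begin{pmatrix}2&-2&0\\-1&10&-9\\-1&-8&9\end{pmatrix},\quad L=\begin{pmatrix}3&-3&0\\-2&4&-2\\-1&-1&2\end{pmatrix},\quad KL=\begin{pmatrix}10&-14&4\\-14&52&-38\\4&-38&34\end{pmatrix}.$$
Both Laplacians are balanced and have the same support, in which agent 3 hears agent 1 but not conversely. By Theorem 1, every stepsize is universal. On the other hand, $(LK)_{13}=27$ and $(LK)_{31}=-3$. Exchanging the two matrices therefore leaves no universal stepsize in the free-bias model.

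*Sharpness of Lemma 7.* Let $K=L$ be circulant, with eigenvalue $a-2\mathrm i\Omega$, where $0<\Omega<a$, and Fourier eigenvector $(\varphi_j)$, $|\varphi_j|=1$. On $\mathbb R^4=\mathbb C^2$, take
$$f_j(x)=\tfrac\beta2|c_j^*x|^2,\qquad c_j=(\varphi_j\cos\vartheta,\ \sin\vartheta),\qquad 0<\vartheta<\pi/2 .$$
The sum of these costs is strongly convex. A nonzero admissible solution $x_j=e^{st}(X_1\varphi_j,X_2)$ exists when
$$1+\alpha\beta\Big(\frac{s\cos^2\vartheta}{(s+a-2\mathrm i\Omega)^2}+\frac{\sin^2\vartheta}{s}\Big)=0 .$$
This holds at $s=\mathrm i\Omega$ for
$$\tan^2\vartheta=\frac{\Omega^2(a^2-\Omega^2)}{(a^2+\Omega^2)^2},\qquad \alpha\beta=\frac{a^3}{2\Omega^2}+\frac{3a}2 .$$
Now give the two orientations of a triangle the weights $\frac12\pm\eta/\sqrt3$. Then $a=\frac32$, and $2\Omega=\eta$ is the distance to the symmetric triangle. An undamped oscillation occurs at $\alpha\beta=\frac{27}{4\eta^2}+\frac94$. As $\eta\to0$, (10) guarantees convergence up to $\alpha\beta\sim\frac{27}{32\eta^2}$, which is within a factor of $8$.

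*A five-agent network.* The simulation in [1] uses a directed 5-cycle together with two-hop links. Take the links $i\to i+1$ and $i\to i+2$ modulo 5. There is no two-way link, so with a free bias no choice of weights admits a universal stepsize.

Now penalize the bias, and take $K=L$ with a common link weight $w$. Then $L+L^\top=5w\Pi$, and the circulant eigenvalues give
$$4x^\top L^2x\ge(20-2\sqrt5)w^2\|\tilde x\|^2\ge(3.94w)^2\|\tilde x\|^2 .$$
Hence (11) holds with $R=8.7w_0\Pi$ for all $w\in[w_0,8w_0]$ and all relabelings of the nodes. All large stepsizes are universal under arbitrary switching in this family.

## VII. Conclusion and Future Research

For the D-SVM dynamics of [1], a data-independent stepsize exists exactly when the weights are fixed and the product of the two Laplacians is symmetric. With a penalized bias, switching undirected networks with $K=L$ and many directed networks also admit one, and the guarantee is a lower bound on the stepsize.

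Some questions remain open. In the penalized model, we have not settled the boundary case in which $P+P^\top$ is semidefinite but singular on $\mathbf 1^\perp$, nor how close (11) is to necessary for switching digraphs. Our unstable instances use large feature values, and it would be useful to know which further networks become safe when the features are normalized.
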